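\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\SIP}{\mathrm{SIP}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{Approximate solutions of convex semi-infinite optimization problems with few and small discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

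\begin{abstract}
\small\noindent
Schmid and Poursanidis proved that adaptive discretization reaches a feasible $\delta$-optimal point of a strictly feasible convex semi-infinite problem in finitely many iterations. The domain $X$ is any compact convex subset of a normed space, and the objective is strictly convex. We remove strict convexity and bound both the number and the size of the discretized problems. For Lipschitz constraints with a finite-dimensional index set, a randomized algorithm solves $O(\delta^{-1}\ln^2(1/\delta))$ discretized problems in expectation. Their size is of the order of the metric entropy of $X$ at scale $c\delta$, plus $\ln(1/\delta)$. A deterministic algorithm never uses more than $2D+1$ points, where $D$ is the fat-shattering dimension of $X$ at scale $c\delta$. This size is optimal for every $X$, up to constant factors in size and scale. In a natural black-box model, our general bound on the number of problems is optimal up to logarithmic factors, and deterministic algorithms need exponentially more. We apply the results to non-parametric regression under shape constraints.
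\end{abstract}

\section{Introduction}

We study convex semi-infinite optimization problems
\begin{align}\label{eq:SIP}
\min_{x\in X} f(x) \quad\text{s.t.}\quad g_i(x,y)\le 0 \qquad (y\in Y,\ i\in I).
\end{align}
Here $X$ is a compact convex subset of a real normed space $E$ of finite or infinite dimension, $Y$ is a compact metric space and $I$ is finite. All functions are continuous, and they are convex in $x$. A feasible point whose objective value is within $\delta$ of the optimal value is called a $\delta$-approximate solution. Adaptive discretization methods~\cite{BF,Mi} search for such a point by solving problems
\begin{align}\label{eq:disc}
\SIP_{-\eps}(W):\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x,y)\le-\eps \qquad (y\in W,\ i\in I)
\end{align}
with finite discretizations $W\subset Y$ and restriction parameters $\eps\ge0$. Schmid and Poursanidis~\cite[Theorems 4.4 and 5.2]{SP} proved that two methods of this kind terminate at a $\delta$-approximate solution if \eqref{eq:SIP} is strictly feasible, $f$ is strictly convex and the errors made in solving~\eqref{eq:disc} are summable. Their methods drop points in order to keep the discretizations small. However, their theorems bound neither the size of the discretizations nor the total number of problems~\eqref{eq:disc} to be solved.
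\smallskip

Our main result, Theorem~\ref{thm:main}, gives finite termination without strict convexity and with a fixed error tolerance in~\eqref{eq:disc}, and it bounds both quantities. It needs only continuity, but for this summary let the $g_i$ be Lipschitz. Let $M(r)$ be the packing number and $D(r)$ the fat-shattering dimension of $X$ at scale $r$, so that $D(r)\le\min\{\dim X,\log_2M(r/2)\}$. Let $N\ge2$ be the cardinality of a $c\delta$-net of $Y$. The randomized version of our algorithm solves, in expectation,
\begin{align}\label{eq:intro-rand}
O\big(\delta^{-1}\ln(1/\delta)\ln N\big)\ \text{ problems with }\ O\big(\ln M(c\delta)+\ln(1/\delta)\big)\ \text{ points each}.
\end{align}
Its output is always correct. The deterministic version uses discretizations with at most
\begin{align}\label{eq:intro-det}
2D(c\delta)+1
\end{align}
points, without knowing this number. The constants depend on a Lipschitz constant and an upper bound of the $g_i$, on the initial restriction parameter and on the data of a strictly feasible point, but not otherwise on $X$.

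We also prove lower bounds. For every single $X$, the size~\eqref{eq:intro-det} is optimal up to constant factors in size and scale. For algorithms that see the constraints only through their values at convex combinations of earlier solutions, the number of problems in~\eqref{eq:intro-rand} is optimal up to logarithmic factors, and randomization is indispensable for it. In a simple example, the discretizations of~\cite{SP} are exponentially larger than ours.
\smallskip

The closest quantitative result on adaptive discretization that we know is due to Oustry and Cerulli~\cite{OC}. They prove the rate $O(1/k)$ for the method of~\cite{BF} with dropping or aggregation of constraints. They assume $X\subset\R^n$, linear constraints and a strongly convex objective, and feasibility is reached only in the limit. Other dropping rules in $\R^n$ are studied in~\cite{ZWL,BT}. In $\R^n$, Helly's theorem shows that $n+1$ constraints suffice~\cite{Bo}, but this says nothing in the generality of~\cite{SP}. Approximate Helly theorems for the unit ball are known in Hilbert spaces~\cite{ABMT} and in spaces of non-trivial type~\cite{Iv,IK}. Reis and Rothvoss~\cite{RR} bound the error in the dual Carath\'eodory problem by a series of vector balancing constants. The reduction theorem behind~\eqref{eq:intro-det} applies to every compact convex set, involves a single scale, and contains the classical number $n+1$ as a limiting case. In fixed finite dimension, ellipsoid-type methods need only $O(\ln(1/\delta))$ steps, so our bounds are of interest when the dimension is large or infinite.
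\smallskip

Both versions of our algorithm call a core algorithm inside the same outer loop, whose stopping test follows~\cite{Mi,SP}. The randomized core adds a random shift to every constraint and takes the constraints with the largest shifted values as its discretization. The shifts ensure that only few constraints are close to the maximum, at all points of $X$ simultaneously. A short step towards the solution of the discretized problem therefore decreases the maximum, as in the methods of feasible directions~\cite{Zo}. The shifts are those of priority sampling~\cite{DLT}, and the use of exponential shifts to prevent near ties is known from~\cite{MPX}. Reweighting of constraints goes back to~\cite{Cl}, and we use it in the form of~\cite{FS}. With a fresh independent sample in each step, the standard analysis would require about $1/\delta$ times more points than~\eqref{eq:intro-rand}. The deterministic core searches the convex hull of its iterates, as in simplicial decomposition~\cite{Ho}, and then keeps a smallest set of constraints that cuts off all iterates.
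\smallskip

Our bounds concern the problems~\eqref{eq:disc} and not the total running time. The randomized core evaluates the constraints on a net of $Y$ in every step, and it needs an upper bound on the packing numbers. The deterministic core stores its iterates and solves finite-dimensional auxiliary problems.
\smallskip

We use the following notation. We put $\ol g:=\max_{i\in I}g_i$ and $G_P(x):=\max_{y\in P}\ol g(x,y)$ for compact $P\subset Y$, with $G_\emptyset:=-\infty$ and $G:=G_Y$. The optimal value of $\SIP_{-\eps}(Y)$ is $f^*_{-\eps}\in\R\cup\{\infty\}$, and $f^*:=f^*_0$. A feasibility test at $z$ with tolerance $\beta$ returns a $y\in Y$ with $\ol g(z,y)\ge G(z)-\beta$. Finally,
\begin{align*}
\omega(r):=\sup\{|\ol g(x,y)-\ol g(x',y)|: x,x'\in X,\ \norm{x-x'}\le r,\ y\in Y\}.
\end{align*}

\section{Some preliminaries}

The first of the next two conditions is assumed throughout. It implies that $\omega(r)\to0$ as $r\to0$.

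\begin{cond}\label{cond:convex}
$X\ne\emptyset$ is a compact convex subset of $E$, $Y\ne\emptyset$ is a compact metric space and $I\neq\emptyset$ is finite. The functions $f$ and $g_i$ are continuous, and $f$ and all $g_i(\cdot,y)$ are convex.
\end{cond}

\begin{cond}\label{cond:slater}
There are $x^s\in X$ and $\eps^*,\Lambda>0$ with $G(x^s)\le-\eps^*$ and $f(x^s)\le f^*+\Lambda\eps^*$.
\end{cond}

Condition~\ref{cond:slater} is just strict feasibility. Our algorithms do not know $x^s$, $\eps^*$ or $\Lambda$. The following sensitivity estimates are standard.

\begin{prop}\label{prop:slater}
Under Condition~\ref{cond:slater}, let $\eps\in[0,\eps^*]$. Then $f^*_{-\eps}\le f^*+\Lambda\eps$, and every $x\in X$ with $G(x)\le\eps$ satisfies $f(x)\ge f^*-\Lambda\eps$.
\end{prop}

\begin{proof}
If $x^*$ solves~\eqref{eq:SIP}, then $G\le-\eps$ and $f\le f^*+\Lambda\eps$ at $(1-\eps/\eps^*)x^*+(\eps/\eps^*)x^s$. If $G(x)\le\eps$, then $(\eps^*x+\eps x^s)/(\eps^*+\eps)$ is feasible, and so $(\eps^*+\eps)f^*\le\eps^*f(x)+\eps(f^*+\Lambda\eps^*)$.
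\end{proof}

We next define the two measures of the size of $X$. The packing number $M(r)$ is the largest cardinality of a subset of $X$ whose points have mutual distances greater than $r$. Such a largest subset is an $r$-net of $X$. Real functions $\phi_1,\dots,\phi_d$ are \emph{$\eta$-shattered} by a set $K$, with thresholds $t_1,\dots,t_d$, if for every $J\subset\{1,\dots,d\}$ there is an $x\in K$ with
\begin{align}\label{eq:shatter}
\phi_j(x)\ge t_j+\eta\quad(j\in J)\qquad\text{and}\qquad\phi_j(x)\le t_j\quad(j\notin J).
\end{align}
We let $D(r)$ be the largest $d\ge0$ such that some $d$ linear functionals on $E$ of norm at most $1$ are $r$-shattered by $X$. This is the fat-shattering dimension~\cite{ABCH} of $X$, regarded as a class of functions on the dual unit ball.

\begin{prop}\label{prop:cube}
If continuous linear functionals $a_1,\dots,a_d$ are $r$-shattered by $X$ with thresholds $t=(t_j)$, then $a=(a_j)$ maps $X$ onto a superset of $t+[0,r]^d$. Moreover, $D(r)\le\min\{\dim X,\log_2M(r/2)\}$ for all $r>0$.
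\end{prop}

\begin{proof}
Suppose that a point $c$ of the cube is not in the compact convex set $a(X)$. Then some $w\in\R^d$ satisfies $w\cdot a(x)<w\cdot c$ for all $x\in X$. This contradicts~\eqref{eq:shatter} for $J=\{j:w_j>0\}$. In particular, $d\le\dim X$. If all $\norm{a_j}\le1$, then the $2^d$ points in~\eqref{eq:shatter} have mutual distances at least $r$, so $2^d\le M(r/2)$.
\end{proof}

Both core algorithms have the same task. Given $\eps\ge0$, $\tau>0$ and $\ol\delta\ge0$, they must produce an \emph{$(\eps,\tau)$-answer}. This is either a finite set $W$ for which $\SIP_{-\eps}(W)$ is infeasible, or a point $z\in X$ with
\begin{align}\label{eq:answer}
G(z)\le-\eps+\tau\qquad\text{and}\qquad f(z)\le f^*_{-\eps}+\ol\delta.
\end{align}
Every $\SIP_{-\eps}(W)$ is a relaxation of $\SIP_{-\eps}(Y)$. Hence the second inequality holds automatically if $z$ is a convex combination of $\ol\delta$-approximate solutions of such problems, and this will always be the case.

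\section{Termination of the randomized core algorithm}

In this section, we compute an $(\eps,\tau)$-answer from a number of discretized problems that does not depend on the dimension or the entropy of $X$.

\subsection{Randomized core algorithm}

\begin{algo}\label{algo:rand}
Input: $\eps,\ol\delta\ge0$, $R\ge\tau>0$, $\kappa\in\N$ and a finite set $\emptyset\ne P\subset Y$. Put $\phi_y:=\ol g(\cdot,y)+\eps$ and
\begin{align*}
\sigma:=\frac\tau3,\quad \rho:=\frac{\tau}{24},\quad \alpha:=\frac{\rho}{R+\rho},\quad n:=\Big\lceil\frac1\alpha\ln\frac R\rho\Big\rceil,\quad T:=\lceil\ln(2|P|)\rceil.
\end{align*}
If a discretized problem below is infeasible, return its discretization and stop.
\begin{enumerate}
\item Set $\lambda_y:=1/|P|$ for $y\in P$. Compute a $\ol\delta$-approximate solution $z^0$ of $\SIP_{-\eps}(\emptyset)$.
\item Draw new independent numbers $U_y$, $y\in P$, uniformly from $(0,1)$, and define the scores
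\begin{align}\label{eq:score}
s_y(x):=\phi_y(x)+\sigma\ln\min\{1,\kappa\lambda_y/U_y\}.
\end{align}
\item For $k=0,\dots,n-1$ do the following.
\begin{itemize}
\item Let $Y^k$ consist of the $\min\{10\kappa,|P|\}$ points of $P$ with the largest scores $s_y(z^k)$, with ties broken arbitrarily.
\item Compute a $\ol\delta$-approximate solution $x^k$ of $\SIP_{-\eps}(Y^k)$.
\item Set $z^{k+1}:=(1-\alpha)z^k+\alpha x^k$.
\end{itemize}
\item Compute $A:=\sum_{y\in P}\lambda_ye^{\phi_y(z^n)/\sigma}$. If $A\le3$, accept $z^n$ and replace every $\lambda_y$ by $\lambda_ye^{\phi_y(z^n)/\sigma}/A$.
\item If $T$ points have been accepted, return their arithmetic mean. Otherwise go to Step~2.
\end{enumerate}
\end{algo}

The shifts in~\eqref{eq:score} stay fixed during Step~3. They serve only to select the discretizations and do not enter the problems that are solved.

\subsection{Termination results}

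The inputs have to be chosen as follows. Any sufficiently fine net $P$ of $Y$ is admissible, because $\ol g$ is uniformly continuous.

\begin{cond}\label{cond:rand}
On $X$, one has $G+\eps\le R$ and $G\le G_P+\tau/4$. Moreover, $e^\kappa\ge2M(r)(2+R/\rho)$ for some $r>0$ with $\omega(r)\le\rho$.
\end{cond}

The first lemma concerns a single point and a single level. If no score exceeds the level, then, with high probability, few scores are close to it and the constraint values have a small exponential moment.

\begin{lm}\label{lm:point}
Fix positive weights $\lambda_y$ with sum $1$, a point $x\in X$ and a level $v\in\R$. With probability at least $1-e^{-\kappa}$, the following implication is true: if $s_y(x)\le v$ for all $y\in P$, then
\begin{align}\label{eq:point}
\sum_{y\in P}\lambda_ye^{\phi_y(x)/\sigma}\le2e^{v/\sigma}\qquad\text{and}\qquad|\{y\in P:s_y(x)>v-\sigma/2\}|<10\kappa.
\end{align}
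\end{lm}

\begin{proof}
Put $q_y:=\kappa\lambda_ye^{(\phi_y(x)-v)/\sigma}$ and $P_+:=\{y\in P:\phi_y(x)>v\}$. For $y\in P_+$, we have $s_y(x)\le v$ if and only if $U_y\ge q_y$. So the premise has probability at most $\exp(-\sum_{y\in P_+}q_y)$. This settles the case $\sum_{y\in P_+}q_y>\kappa$.

In the other case, $\sum_{y\in P}q_y\le2\kappa$, because $q_y\le\kappa\lambda_y$ for $y\notin P_+$. This is the first inequality in~\eqref{eq:point}. Furthermore, $s_y(x)>v-\sigma/2$ implies $U_y<\sqrt e\,q_y$. The latter events are independent, and their probabilities sum to at most $2\sqrt e\,\kappa$. The probability that at least $l:=10\kappa$ of them occur is therefore at most
\begin{align*}
(2\sqrt e\,\kappa)^l/l!\le(2e^{3/2}/10)^{10\kappa}\le0.9^{10\kappa}\le e^{-\kappa}.
\end{align*}
This proves the lemma.
\end{proof}

In the second lemma we make this statement uniform on $X$. As a result, it does not matter how the approximate solutions $x^k$ depend on the random numbers.

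\begin{lm}\label{lm:pass}
Suppose that Condition~\ref{cond:rand} holds. Conditionally on the past, each pass through Steps~2--4 finds an infeasible problem or accepts its point with probability at least $1/2$.
\end{lm}

\begin{proof}
\emph{Step 1: few scores are close to the maximum.} Let $Z\subset X$ be an $r$-net with $M(r)$ points. Apply Lemma~\ref{lm:point} to all points of $Z$ and all levels $v\in\{\rho,2\rho,\dots\}$ with $v<R+2\rho$. By Condition~\ref{cond:rand}, all these implications hold simultaneously with probability at least $1/2$. We work on this event and put
\begin{align*}
S(x):=\max\big\{0,\max_{y\in P}s_y(x)\big\}.
\end{align*}
Since $s_y\le\phi_y\le R$, we have $0\le S\le R$. Given $x\in X$, choose $x'\in Z$ with $\norm{x-x'}\le r$, and let $v$ be the least multiple of $\rho$ with $v\ge S(x)+\rho$. Then $v<S(x)+2\rho$. As $|s_y(x)-s_y(x')|\le\rho$, all scores at $x'$ are at most $v$. Hence~\eqref{eq:point} holds for $x'$ and $v$. If $s_y(x)>S(x)-\rho$, then $s_y(x')>v-4\rho=v-\sigma/2$. It follows that
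\begin{align}\label{eq:gap}
|\{y\in P:s_y(x)>S(x)-\rho\}|<10\kappa\qquad(x\in X).
\end{align}

\emph{Step 2: the maximum decreases.} Assume that all discretized problems of the pass are feasible. If $y\in Y^k$, then $s_y(x^k)\le\phi_y(x^k)\le0$, and convexity gives $s_y(z^{k+1})\le(1-\alpha)S(z^k)$. If $y\in P\setminus Y^k$, then $s_y(z^k)\le S(z^k)-\rho$ by~\eqref{eq:gap}, and so
\begin{align*}
s_y(z^{k+1})\le(1-\alpha)(S(z^k)-\rho)+\alpha R=(1-\alpha)S(z^k).
\end{align*}
Consequently, $S(z^n)\le e^{-\alpha n}R\le\rho$.

\emph{Step 3: the point is accepted.} For $x=z^n$, the level chosen in Step~1 satisfies $v\le2\rho$. The first inequality in~\eqref{eq:point} at $x'$ gives $A\le e^{\rho/\sigma}\cdot2e^{2\rho/\sigma}=2e^{3/8}<3$.
\end{proof}

\begin{cor}\label{cor:rand}
Under Condition~\ref{cond:rand}, Algorithm~\ref{algo:rand} terminates almost surely, and whenever it terminates it returns an $(\eps,\tau)$-answer. It solves at most $1+2Tn$ discretized problems in expectation, each with at most $10\kappa$ points.
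\end{cor}

\begin{proof}
By Lemma~\ref{lm:pass}, the expected number of passes is at most $2T$. Suppose that the mean $z$ of the accepted points $z_1,\dots,z_T$ is returned. The final weights satisfy
\begin{align*}
1\ge\lambda_y\ge|P|^{-1}3^{-T}\exp\Big(\frac1\sigma\sum_{t=1}^T\phi_y(z_t)\Big)\qquad(y\in P).
\end{align*}
By convexity, $\phi_y(z)\le\sigma(1+\ln3)\le3\tau/4$. Thus $G_P(z)\le-\eps+3\tau/4$, and~\eqref{eq:answer} follows.
\end{proof}

We add two observations. First, the net of $Y$ can be replaced by feasibility tests. Start with any finite $P\ne\emptyset$ and test the returned point $z$ with tolerance $\tau/8$. If the resulting $y$ satisfies $\ol g(z,y)\le-\eps+7\tau/8$, then~\eqref{eq:answer} holds. Otherwise add $y$ to $P$ and run the algorithm again. Since each returned point satisfies $G_P\le-\eps+3\tau/4$, these points have mutual distances greater than $r$, and there are at most $M(r)$ of them. The size bound $10\kappa$ is unchanged, because $\kappa$ does not depend on $P$.

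Second, the proof uses $M(r)$ only as the cardinality of a $\rho$-net of $\{(\phi_y(x))_{y\in P}:x\in X\}$ in the maximum norm. By~\cite[Lemma 3.5]{ABCH}, there is a universal $c>0$ with the following property: a subset of a cube of side $B$ in $\R^N$ that $c\rho$-shatters no $d+1$ coordinates has a $\rho$-net whose cardinality has logarithm $O((d+1)\ln^2(2+NB/\rho))$. So if the $g_i(\cdot,y)$ are affine with linear parts of norm at most $L$, it suffices to take
\begin{align*}
\kappa=O\Big(\big(1+D(c\rho/L)\big)\ln^2\big(2+|I||P|L\diam X/\rho\big)+\ln(R/\rho)\Big).
\end{align*}

\section{Termination of the deterministic core algorithm}

In this section, we reduce the size of the discretizations from the entropy to the fat-shattering dimension. We do so for general convex constraints and without logarithmic factors.

\subsection{Deterministic core algorithm}

\begin{algo}\label{algo:det}
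Input: $\eps,\ol\delta\ge0$ and $\tau>0$. Put $\beta:=\tau/5$.
\begin{enumerate}
\item Set $k:=0$ and $Y^0:=\emptyset$.
\item If $\SIP_{-\eps}(Y^k)$ is infeasible, return $Y^k$. Otherwise compute a $\ol\delta$-approximate solution $x^k$, and set $X^k:=\conv\{x^0,\dots,x^k\}$, $P:=Y^k$ and $z:=x^k$.
\item Obtain $y$ from a feasibility test at $z$ with tolerance $\beta$. If $\ol g(z,y)\le-\eps+4\beta$, return $z$. Otherwise add $y$ to $P$.
\item Replace $z$ by a $\beta$-approximate minimizer of $G_P$ on $X^k$. If $G_P(z)\le-\eps+3\beta$, go to Step~3.
\item Choose a subset $Y^{k+1}\subset P$ of least cardinality such that
\begin{align}\label{eq:cover}
G_{Y^{k+1}}(x^j)>-\eps+\beta\qquad(j=0,\dots,k).
\end{align}
Increase $k$ by one and go to Step~2.
\end{enumerate}
\end{algo}

Step~4 is a convex problem in $k+1$ weights, and it is a linear program if the constraints are affine. Step~5 is a finite set cover problem. Solving it greedily enlarges the size bounds below by a factor of at most $1+\ln(k+1)$.

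\subsection{A reduction theorem}

We have to show that~\eqref{eq:cover} can be met by a small set. In the next three lemmas, $K\neq\emptyset$ is a compact convex set, $\eta>0$, and $h>d\ge0$ are integers. Moreover, $\Phi$ is a finite non-empty family of continuous convex functions on $K$, no $d+1$ of which are $\eta$-shattered by $K$. We say that a compact convex set $K'\subset K$ has property $Q(h,t)$ if any $h$ members of $\Phi$, with repetitions allowed, are simultaneously at most $t$ at some point of $K'$.

We use the following theorem of Haussler and Long~\cite{HL}. If $F\subset\{0,\dots,q-1\}^h$ does not $1$-shatter any $d+1$ of the coordinate functions, then
\begin{align}\label{eq:HL}
|F|\le\sum_{i=0}^d\binom hi(q-1)^i\le2^hq^d.
\end{align}

\begin{lm}\label{lm:triple}
If $K'$ has property $Q(h,t)$, then it has property $Q(3h,t+16^{h/(h-d)}\eta)$.
\end{lm}

\begin{proof}
Put $q:=\lceil16^{h/(h-d)}\rceil$. Assume that $\phi_1,\dots,\phi_{3h}\in\Phi$ are nowhere on $K'$ simultaneously at most $t+(q-1)\eta$.

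\emph{Step 1: many equalities can be attained.} Let $\theta\in\{0,\dots,q-1\}^{3h}$ and $c_j:=t+\theta_j\eta$. The system $\phi_j\le c_j$ has no solution in $K'$. Let $J$ index an unsolvable subsystem that is minimal under inclusion. Then $|J|>h$ by $Q(h,t)$. Fix $j_0\in J$, and let $x$ minimize $\phi_{j_0}$ among the points of $K'$ that satisfy the inequalities in $J\setminus\{j_0\}$. Then $\phi_{j_0}(x)>c_{j_0}$. Suppose that $\phi_j(x)<c_j$ for some $j\in J\setminus\{j_0\}$, and let $x'\in K'$ satisfy the inequalities in $J\setminus\{j\}$. A short step from $x$ towards $x'$ preserves the inequalities in $J\setminus\{j_0\}$ and strictly decreases $\phi_{j_0}$, which is impossible. Hence $\phi_j(x)=c_j$ for at least $h$ indices $j$.

\emph{Step 2: counting.} For each $\theta$, choose a set of $h$ such indices. Some set $J_0$ is chosen for at least $q^{3h}/\binom{3h}h$ vectors $\theta$. The restrictions of these vectors to $J_0$ form a set $F$ with
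\begin{align*}
|F|\ge q^h\Big/\binom{3h}h>q^h8^{-h}\ge2^hq^d.
\end{align*}
By~\eqref{eq:HL}, $F$ $1$-shatters some $d+1$ coordinates. Every element of $F$ has the form $((\phi_j(x)-t)/\eta)_{j\in J_0}$ with $x\in K'$. So the corresponding $d+1$ functions are $\eta$-shattered by $K$, a contradiction.
\end{proof}

Merely iterating this lemma would give an error that grows like $\ln|\Phi|$. To avoid this, we fix a set of representative constraints after each iteration. The next lemma provides these sets. Its proof combines the disambiguation procedure of~\cite{AHHM} with the double sampling argument of~\cite{HW}.

\begin{lm}\label{lm:net}
Let $\lambda$ be a probability measure on $\Phi$, let $t\in\R$ and $i\in\N_0$. There is a list of $2^ih$ members of $\Phi$ such that every $x\in K$ at which all listed functions are at most $t$ satisfies
\begin{align*}
\lambda\{\phi:\phi(x)\ge t+\eta\}\le p_i:=4(i+3)^22^{-i}.
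\end{align*}
\end{lm}

\begin{proof}
Put $n:=2^ih$ and $u:=h(i+3)^2$, so that $p_in=4u$.

\emph{Step 1: few sign strings suffice.} Fix $\phi_1,\dots,\phi_{2n}\in\Phi$. We assign to each $x\in K$ a string of $2n$ signs, whose $j$th entry is $-$ if $\phi_j(x)\le t$ and $+$ if $\phi_j(x)\ge t+\eta$, in such a way that at most $2^u$ different strings occur.

For $V\subset K$, let $\nu(V)$ be the number of index sets $J$ such that $(\phi_j)_{j\in J}$ is $\eta$-shattered by $V$ with all thresholds equal to $t$. The empty index set counts if and only if $V\ne\emptyset$. Let $V_j^-:=V\cap\{\phi_j\le t\}$ and $V_j^+:=V\cap\{\phi_j\ge t+\eta\}$. An index set $J$ counted for $V_j^-$ or $V_j^+$ does not contain $j$. If it is counted for both, then $J\cup\{j\}$ is counted for $V$. Hence $\nu(V)\ge\nu(V_j^-)+\nu(V_j^+)$. Also,
\begin{align*}
\nu(K)\le b:=\sum_{l=0}^h\binom{2n}l\le(2en/h)^h\le2^{h(i+3)}.
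\end{align*}
Given $x$, start with $V=K$ and go through $j=1,\dots,2n$. The default sign at $j$ is the one with the larger value $\nu(V_j^\pm)$, and it is $+$ in case of a tie. If $x$ lies in the set $V_j^\pm$ of the opposite sign, write down that opposite sign, mark $j$ and replace $V$ by this set. Otherwise write down the default sign. Since $x\in V$ throughout, the string has the required entries and $\nu(V)\ge1$. Each mark at least halves $\nu(V)$, so there are at most $h(i+3)$ marks. The set of marks determines the string, and it is a union of $i+3$ sets with at most $h$ elements each. Thus at most $b^{i+3}\le2^u$ strings occur.

\emph{Step 2: a random list works.} Draw $\phi_1,\dots,\phi_{2n}$ independently from $\lambda$. Let $B$ be the event that the first half is not a list as required. Let $B'$ be the event that, at some $x\in K$, all functions of the first half are at most $t$ and at least $2u$ functions of the second half are at least $t+\eta$. A binomial variable with mean at least $4u\ge8$ is at least $2u$ with probability at least $1/2$, by Chebyshev's inequality. Hence $\Pr(B)\le2\Pr(B')$.

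Now fix the sample and exchange $\phi_j$ and $\phi_{n+j}$ with probability $1/2$, independently for all $j\le n$. This preserves the distribution of the sample. If $B'$ occurs after the exchanges, then one of the strings from Step~1 has at least $2u$ plus signs, and all its plus signs end up in the second half. For a given string this has probability at most $2^{-2u}$. Therefore $\Pr(B)\le2\cdot2^u2^{-2u}<1$.
\end{proof}

\begin{lm}\label{lm:helly}
If $K$ has property $Q(h,t)$, then there is an $x\in K$ with $\phi(x)\le t+(16^{h/(h-d)}+2957)\eta$ for all $\phi\in\Phi$.
\end{lm}

\begin{proof}
Fix a probability measure $\lambda$ on $\Phi$. Put $t_0:=t$ and $t_{i+1}:=t+(16^{h/(h-d)}+256i)\eta$ for $i\ge0$. We construct compact convex sets $K=K_0\supset K_1\supset\cdots$ such that $K_i$ has property $Q(2^ih,t_i)$.

Suppose that $K_i$ is given. Lemma~\ref{lm:triple} with $2^ih$ in place of $h$ shows that $K_i$ has property $Q(3\cdot2^ih,t_{i+1})$. For $i\ge1$ this uses $2^ih/(2^ih-d)\le2$. Take the list of $2^ih$ functions from Lemma~\ref{lm:net} for the level $t_{i+1}$. Let $K_{i+1}$ be the set of points of $K_i$ at which all of them are at most $t_{i+1}$. Any $2^{i+1}h$ further functions can be added to the list, so $K_{i+1}$ has property $Q(2^{i+1}h,t_{i+1})$.

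By compactness, some $x$ lies in all $K_i$. It satisfies $\lambda\{\phi:\phi(x)\ge t_1+\eta+256i\eta\}\le p_i$ for all $i\ge0$. Since $\sum_{i\ge10}p_i=396/256$, we obtain
\begin{align*}
\int\phi(x)\,d\lambda(\phi)\le t_1+\eta+256\eta\sum_{i\ge0}\min\{1,p_i\}\le t_1+2957\eta.
\end{align*}
The minimax theorem gives $\min_{x\in K}\max_{\phi\in\Phi}\phi(x)=\max_\lambda\min_{x\in K}\int\phi(x)\,d\lambda(\phi)$, and the assertion follows.
\end{proof}

\begin{thm}\label{thm:reduction}
Let $K\subset X$ be non-empty, compact and convex, and let $P\subset Y$ be non-empty and compact. For every $r>0$ and every integer $h>D(r)$ there is a set $W\subset P$ with $|W|\le h$ and
\begin{align*}
\min_KG_W\ge\min_KG_P-\big(16^{h/(h-D(r))}+3000\big)\,\omega(r).
\end{align*}
\end{thm}

\begin{proof}
By compactness, some $W\subset P$ with $1\le|W|\le h$ maximizes $\min_KG_W$. Call the maximum $t$. Let $\eta>\omega(r)$ and $L:=\eta/r$. Subdividing segments shows that $|\ol g(x,y)-\ol g(x',y)|\le\eta+L\norm{x-x'}$ for $x,x'\in X$. Hence the functions
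\begin{align*}
\tilde g_y(x):=\min_{x'\in X}\big(\ol g(x',y)+L\norm{x-x'}\big)\qquad(x\in E)
\end{align*}
satisfy $\ol g(\cdot,y)-\eta\le\tilde g_y\le\ol g(\cdot,y)$ on $X$. They are convex and $L$-Lipschitz on $E$. By the Hahn--Banach theorem, each of them is the pointwise maximum of its affine minorants with linear part of norm at most $L$.

Consider all these minorants for all $y\in P$. Any $h$ of them are at most $t$ at a common point of $K$. No $D(r)+1$ of them are $\eta$-shattered by $K$, since otherwise their linear parts divided by $L$ would be $r$-shattered by $X$. So Lemma~\ref{lm:helly} with $d=D(r)$ applies to every finite subfamily. By compactness, its conclusion holds for all minorants at a single point $x\in K$. Therefore $G_P(x)\le t+(16^{h/(h-D(r))}+2958)\eta$. It remains to let $\eta$ decrease to $\omega(r)$.
\end{proof}

\subsection{Termination results}

For $\gamma>0$, we put $C_\gamma:=5(16^{1+1/\gamma}+3000)$. We have not tried to optimize this constant.

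\begin{cor}\label{cor:det}
Algorithm~\ref{algo:det} is well-defined and terminates with an $(\eps,\tau)$-answer. If $r'>0$ and $\omega(r')\le\tau/5$, it computes at most $M(r')$ iterates $x^k$ and performs at most $M(r')$ feasibility tests for each of them. Moreover,
\begin{align*}
|Y^k|\le(1+\gamma)D(r)+1
\end{align*}
for all $k$ and all $\gamma,r>0$ with $C_\gamma\,\omega(r)\le\tau$.
\end{cor}

\begin{proof}
\emph{Step 1: the size bound.} When Step~5 is reached, $\min_{X^k}G_P>-\eps+2\beta$. Given $\gamma$ and $r$ as stated (such pairs exist), put $h:=\lfloor(1+\gamma)D(r)\rfloor+1$. Then $h/(h-D(r))\le1+1/\gamma$. Theorem~\ref{thm:reduction} provides a set $W\subset P$ with $|W|\le h$ and $\min_{X^k}G_W>-\eps+\beta$. This set satisfies~\eqref{eq:cover}. So $Y^{k+1}$ exists and has at most $h$ points.

\emph{Step 2: termination.} Fix $k$. Every point $z$ tested in Step~3 satisfies $G_P(z)\le-\eps+3\beta$ for the current $P$. If it is not returned, a point $y$ with $\ol g(z,y)>-\eps+4\beta$ is added to $P$. So the points tested for this $k$ have mutual distances greater than $r'$. Likewise, $G_{Y^{k+1}}(x^{k+1})\le-\eps$ and~\eqref{eq:cover} imply $\norm{x^{k+1}-x^j}>r'$ for $j\le k$. This proves both counts. Finally, a returned point satisfies $G(z)\le-\eps+5\beta$, so~\eqref{eq:answer} holds.
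\end{proof}

\section{Approximate solutions with the outer algorithm}

In this section, we turn $(\eps,\tau)$-answers into approximate solutions of~\eqref{eq:SIP}. A restricted run of the core algorithm supplies a feasible point, and an unrestricted run supplies a lower bound for $f^*$.

\subsection{Outer algorithm}

\begin{algo}\label{algo:outer}
Input: $\delta,\eps_0>0$ and one of the two core algorithms, which is always run with $\ol\delta:=\delta/4$.
\begin{enumerate}
\item Set $j:=0$.
\item Compute an $(\eps_j,\eps_j)$-answer. If it is an infeasible discretization, go to Step~4. Otherwise call the returned point $\hat x$.
\item Compute a $(0,\eps_j)$-answer $\check x$. If $f(\hat x)\le f(\check x)+3\delta/4$, return $\hat x$.
\item Set $\eps_{j+1}:=\eps_j/2$, increase $j$ by one and go to Step~2.
\end{enumerate}
\end{algo}

The deterministic core needs no further input. For the randomized core we fix $R\ge\eps_0+\max\{0,\max_XG\}$. For each $\tau\in(0,\eps_0]$ we choose a finite set $P_\tau\subset Y$ with $G\le G_{P_\tau}+\tau/4$ and a radius $r_\tau>0$ with $\omega(r_\tau)\le\tau/24$. We do this so that $|P_\tau|$ is non-increasing and $r_\tau$ is non-decreasing in $\tau$, and we put
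\begin{align*}
\kappa_\tau:=\big\lceil\ln\big(2M(r_\tau)(2+24R/\tau)\big)\big\rceil.
\end{align*}
Then Condition~\ref{cond:rand} holds in every call. Here and in part~(i) below, $M$ may be replaced by any non-increasing upper bound.

\subsection{Approximate solutions with few and small discretizations}

We can now prove the main result.

\begin{thm}\label{thm:main}
Suppose that Conditions~\ref{cond:convex} and~\ref{cond:slater} hold, let $\delta,\eps_0>0$, and put
\begin{align*}
\tau_*:=\min\{\eps_0,\ \eps^*/2,\ \delta/(8\Lambda)\}.
\end{align*}
With either core algorithm, every point returned by Algorithm~\ref{algo:outer} is a $\delta$-approximate solution of~\eqref{eq:SIP}.
\begin{itemize}
\item[(i)] With the randomized core, the algorithm terminates almost surely. Every discretization has at most
\begin{align*}
10\big\lceil\ln\big(2M(r_{\tau_*})(2+24R/\tau_*)\big)\big\rceil
\end{align*}
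points. With a universal constant $C$, the expected total number of discretized problems is at most
\begin{align*}
C\,\frac R{\tau_*}\,\ln\Big(\frac{24R}{\tau_*}\Big)\ln(2|P_{\tau_*}|).
\end{align*}
\item[(ii)] With the deterministic core, the algorithm terminates after at most
\begin{align*}
2\big(1+\log_2(\eps_0/\tau_*)\big)\big(M(r')+1\big)
\end{align*}
discretized problems, for any $r'>0$ with $\omega(r')\le\tau_*/5$. Every discretization has at most $(1+\gamma)D(r)+1$ points, for all $\gamma,r>0$ with $C_\gamma\,\omega(r)\le\tau_*$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: correctness.} Since~\eqref{eq:SIP} is feasible, the answer in Step~3 is always a point. By~\eqref{eq:answer}, $G(\hat x)\le0$ and $f(\check x)\le f^*+\delta/4$. So a returned $\hat x$ is feasible and satisfies $f(\hat x)\le f^*+\delta$.

\emph{Step 2: all $\eps_j$ are at least $\tau_*$.} Suppose that $\eps_j\le\min\{\eps^*,\delta/(4\Lambda)\}$. Then no problem in Step~2 is infeasible. By~\eqref{eq:answer} and Proposition~\ref{prop:slater},
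\begin{align*}
f(\hat x)\le f^*+\Lambda\eps_j+\delta/4\le f(\check x)+2\Lambda\eps_j+\delta/4\le f(\check x)+3\delta/4.
\end{align*}
So the algorithm stops at the first such $j$ at the latest, and this $j$ satisfies $\eps_j\ge\tau_*$.

\emph{Step 3: the bounds.} There are at most $1+\log_2(\eps_0/\tau_*)$ values of $j$. For each of them the core algorithm is called at most twice, with $\tau=\eps_j\ge\tau_*$. Thus (ii) follows from Corollary~\ref{cor:det}. Part~(i) follows from Corollary~\ref{cor:rand}, the monotonicity of $\kappa_\tau$ and $|P_\tau|$, and $\sum_j1/\eps_j\le2/\tau_*$.
\end{proof}

For Lipschitz constraints, part~(i) gives~\eqref{eq:intro-rand}, and part~(ii) with $\gamma=1$ gives~\eqref{eq:intro-det}. If $\dim X=n<\infty$, we can take $\gamma=1/(n+1)$ and $r$ small. Part~(ii) then shows that no discretization has more than $n+1$ points.

\section{Optimality of the bounds}

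In this section, we prove lower bounds, first for the size and then for the number of the discretizations. In all examples $|I|=1$ and $Y$ is finite. An infinite index set is obtained by adding a coordinate on which $g$ does not depend.

\subsection{Size of the discretizations}

The first bound applies to every algorithm whose output is a convex combination of approximate solutions of problems~\eqref{eq:disc}. This includes our algorithms and those of~\cite{BF,Mi,SP}. It does not include methods that change the objective or aggregate constraints.

\begin{prop}\label{prop:lower-size}
Let $X$ be any compact convex set, and let $r>0$ with $d:=D(r)\ge1$. There is a problem~\eqref{eq:SIP} on $X$ with the following properties. The functions $f$ and $g(\cdot,y)$ are $1$-Lipschitz, and Conditions~\ref{cond:convex} and~\ref{cond:slater} hold with $\eps^*=r/2$ and $\Lambda=1$. If a feasible point is a convex combination of $r/4$-approximate solutions of problems $\SIP_{-\eps}(W)$, with arbitrary $\eps\ge0$ and $W$, then one of these sets $W$ has at least $d/4$ points.
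\end{prop}

\begin{proof}
By Proposition~\ref{prop:cube}, there are $1$-Lipschitz affine functions $u_1,\dots,u_d$ such that $u=(u_j)$ takes every value in $[0,r]^d$ on $X$. Put $Y:=\{1,\dots,d\}$ and
\begin{align*}
f(x):=\frac1d\sum_{j=1}^d\max\{u_j(x),0\},\qquad g(x,j):=\max\{r/2-u_j(x),-r/2\}.
\end{align*}
Then $f^*=r/2$, and a point with $u=(r,\dots,r)$ serves as $x^s$. If $\SIP_{-\eps}(W)$ is feasible, then $W=\emptyset$ or $\eps\le r/2$. In both cases, a point with $u_j=r$ on $W$ and $u_j=0$ off $W$ is feasible for it. So every $r/4$-approximate solution satisfies $f\le r|W|/d+r/4$. If all $|W|<d/4$, then every convex combination of these solutions satisfies $f<f^*$ and is infeasible.
\end{proof}

For $\delta=\eps_0=r$, the deterministic algorithm works with the tolerance $\ol\delta=r/4$. It solves every problem with the above constants using at most $2D(cr)+1$ points, where $c=1/(8C_1)$. Thus, for every $X$, the optimal worst-case size lies between $D(r)/4$ and $2D(cr)+1$. The next example shows that dropping inactive points, as in~\cite{SP}, can miss this size by an exponential amount.

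\begin{ex}\label{ex:monotone}
Let $X_N:=\{x\in\R^N:1\ge x_1\ge\dots\ge x_N\ge0\}$ with the maximum norm, where $N\ge2$. The vector $(\lfloor x_j/r\rfloor)_j$ is determined by $\lfloor1/r\rfloor$ numbers from $\{0,\dots,N\}$. Hence
\begin{align}\label{eq:monotone}
\ln M(r)\le r^{-1}\ln(N+1).
\end{align}
Put $Y:=\{1,\dots,N\}$, $f(x):=N^{-1}\sum_jx_j^2$ and $g(x,j):=c_j-x_j$, where $1/2>c_1>\dots>c_N>1/4$. Condition~\ref{cond:slater} holds with $\eps^*=1/2$ and $\Lambda=2$. For $\eps\le1/2$, the solution of $\SIP_{-\eps}(\{1,\dots,k\})$ is $(c_1+\eps,\dots,c_k+\eps,0,\dots,0)$. All $k$ constraints are active there, and $k+1$ is the unique strongest violator if $k<N$. Run the core algorithm of~\cite{SP} with exact solutions, starting from $\emptyset$ and adding the strongest violator. It never drops a point and ends with all $N$ points. Both of our algorithms use $O(\delta^{-1}\ln N)$ points for $\eps_0=\delta\le1$. $\blacktriangleleft$
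\end{ex}

\subsection{Number of discretized problems}

We call an algorithm \emph{value-based} if it obtains information on $g$ in only two ways. It may pass problems~\eqref{eq:disc} to a solver, which reports infeasibility or returns one of the solutions. It may also evaluate $g(z,\cdot)$ on all of $Y$, free of charge, at any $z$ in the convex hull of the solutions returned so far. Its output has to lie in this convex hull. For finite $Y$, our algorithms and those of~\cite{BF,Mi,SP} are value-based. Part~(ii) of the following result is in the spirit of the bounds of~\cite{KY} for Dantzig--Wolfe methods.

\begin{prop}\label{prop:lower-number}
The following statements hold for families of problems with $f=0$ and affine $1$-Lipschitz constraints $g(\cdot,y)\le1$, and for a suitable exact solver.
\begin{itemize}
\item[(i)] For every $N\ge2$ there is a family on $X_N$ with $|Y|=N$ and $\eps^*=1/2$ on which every deterministic value-based algorithm with discretizations of at most $h$ points needs, in the worst case, at least $N/h$ solver calls to find a feasible point.
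\item[(ii)] For all $h,s,L\in\N$ there is a family on the unit simplex of $\ell_1^{sL+1}$ with $|Y|=(2hsL)^s$ and $\eps^*=1/(2L)$ and with the following property. For every randomized value-based algorithm with discretizations of at most $h$ points, there is a member of the family on which, with probability at least $1/2$, the algorithm needs more than
\begin{align*}
sL=\frac{\ln|Y|}{2\eps^*\ln(2hsL)}
\end{align*}
solver calls to find a feasible point.
\end{itemize}
\end{prop}

\begin{proof}
In both families, $g\ge-\eps^*$. So $\SIP_{-\eps}(W)$ is infeasible if $\eps>\eps^*$ and $W\neq\emptyset$, and such a call gives no information. In all other cases, the solver will return a point at which $g(\cdot,y)=-\eps^*$ for all $y\in W$.

(i) For a bijection $\pi:Y\to\{1,\dots,N\}$, put $g(x,y):=1/2-x_{\pi(y)}$. The solver returns the vector with $\max\pi(W)$ leading ones followed by zeros, and the zero vector if $W=\emptyset$. Given the algorithm, let $\pi$ number the points of $Y$ in the order of their first appearance in a discretization. If $y$ has not appeared yet, then $g(z,y)=1/2$ on the convex hull of the returned solutions, however $\pi$ is completed. Hence this definition of $\pi$ is consistent, and the convex hull contains no feasible point until all $N$ points have appeared.

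(ii) Put $m:=sL$, $B:=2hm$ and $Y:=\{1,\dots,B\}^s$. For $b\in\{1,\dots,B\}^m$, define
\begin{align*}
A_t:=\{y\in Y:y_{\lceil t/L\rceil}=b_t\}\quad(t\le m),\qquad A_{m+1}:=\emptyset,\qquad g(x,y):=\sum_{t:\,y\in A_t}x_t-\frac1{2L}.
\end{align*}
The vertex $e_{m+1}$ serves as $x^s$. The solver returns the vertex $e_t$ with the least $t$ such that $A_t\cap W=\emptyset$. No $x\in\conv\{e_1,\dots,e_m\}$ is feasible. Indeed, choose in each of the $s$ blocks $\{t:\lceil t/L\rceil=i\}$ an index $t$ with the largest $x_t$. The corresponding sets $A_t$ have a common point $y$, and $g(x,y)\ge1/L-1/(2L)>0$.

Now fix the random choices of the algorithm and draw $b$ uniformly. Let $\mathcal E_t$ be the event that, for every $t'\le t$, the solution returned in call $t'$ (if there is one) lies in $\{e_1,\dots,e_{t'}\}$. By induction, $\mathcal E_{t-1}$ is determined by $b_1,\dots,b_{t-1}$, and on $\mathcal E_{t-1}$ so is the discretization of call $t$. Conditionally on these entries, this discretization meets $A_t$ with probability at most $h/B$. If it does not meet $A_t$, then $\mathcal E_t$ occurs. Hence $\Pr(\mathcal E_m)\ge1-mh/B=1/2$. Averaging over the random choices of the algorithm, we find a fixed $b$ for which $\mathcal E_m$ has probability at least $1/2$. On $\mathcal E_m$, the first $m$ calls do not suffice.
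\end{proof}

On the family in~(i), the randomized core with $\eps=\tau=1/2$ needs only $O(\ln N)$ calls in expectation, with $O(\ln N)$ points each, by~\eqref{eq:monotone}. So randomization gives an exponential gain, and the exponential dependence on the entropy in Theorem~\ref{thm:main}(ii) is unavoidable for deterministic value-based algorithms with discretizations this small. On the family in~(ii), the randomized core with $\eps=\tau=\eps^*$ and $R=1$ needs $O(L\ln(2L)\ln|Y|)$ calls in expectation, with $O(sL\ln(2L))$ points each. For $h$ of this size, this is within a factor $O(\ln^2(2sL))$ of the lower bound.

\section{Shape-constrained regression}

We finally return to the application considered in~\cite{SP}. Let $U:=[0,1]^p$, and let $V$ be a compact convex subset of $C^m(U)$. Given data $(u_l,t_l)\in U\times\R$, the problem is
\begin{align}\label{eq:regression}
\min_{v\in V}\sum_l(v(u_l)-t_l)^2\quad\text{s.t.}\quad\psi_i\big(u,(\partial^\alpha v(u))_{|\alpha|\le m}\big)\le0\qquad(u\in U,\ i\in I).
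\end{align}
We assume that the $\psi_i$ are Lipschitz and convex in their second argument, and that~\eqref{eq:regression} is strictly feasible. Theorem~\ref{thm:main} then applies without the strictly convex regularization term used in~\cite{SP}. If $V$ has dimension $n$, the deterministic algorithm imposes the shape constraints at no more than $n+1$ points in each discretized problem. The following example treats the non-parametric case.

\begin{ex}
Let $V$ be the closed unit ball of the Sobolev space $W^{m+s}_q(U)$, where $s\in\N$, $1<q\le\infty$ and $s>p/q$. This is a compact convex subset of $C^m(U)$. By a theorem of Birman and Solomjak~\cite{BS}, the unit ball of $W_q^s(U)$ has metric entropy $O(r^{-p/s})$ at scale $r$ in the maximum norm. Applying this to the derivatives of order at most $m$, we get $\ln M(r)=O(r^{-p/s})$. These derivatives are uniformly H\"older continuous, so we can take grids $P_\tau$ with $\ln|P_\tau|=O(\ln(1/\tau))$. Hence, as $\delta\to0$, the randomized algorithm finds a $\delta$-approximate solution of~\eqref{eq:regression} from
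\begin{align*}
O\big(\delta^{-1}\ln^2(1/\delta)\big)\ \text{ problems in expectation, with }\ O(\delta^{-p/s})\ \text{ points each}.
\end{align*}
This solution satisfies the shape constraints on all of $U$.

The exponent $p/s$ cannot be improved for general convex problems on $V$. To see this, divide $U$ into $N^p$ equal cubes with centers $w_j$. Let $\chi$ be a smooth function with compact support in $(-1/2,1/2)^p$ and $\partial_1^m\chi(0)=1$. For a small $c>0$ independent of $N$, all functions $cN^{-m-s}\sum_{j\in J}\chi(N(\cdot-w_j))$ lie in $V$. They show that the $N^p$ functionals $v\mapsto\partial_1^mv(w_j)$ are $cN^{-s}$-shattered by $V$. So $D(r)$ is at least of order $r^{-p/s}$, and Proposition~\ref{prop:lower-size} applies. $\blacktriangleleft$
\end{ex}

\begin{thebibliography}{99}\small

\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N.H. Mustafa, T. Terpai: \emph{Theorems of Carath\'eodory, Helly, and Tverberg without dimension.} Discrete Comput. Geom. \textbf{64} (2020), 233--258

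\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler: \emph{Scale-sensitive dimensions, uniform convergence, and learnability.} J. ACM \textbf{44} (1997), 615--631

\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran: \emph{A theory of PAC learnability of partial concept classes.} Proc. FOCS (2021)

\bibitem{BT} G. Bigi, R. Tomassini: \emph{Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization.} arXiv:2611.03920 (2026)

\bibitem{BS} M.S. Birman, M.Z. Solomjak: \emph{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$.} Math. USSR-Sb. \textbf{2} (1967), 295--317

\bibitem{BF} J.W. Blankenship, J.E. Falk: \emph{Infinitely constrained optimization problems.} J. Optim. Theory Appl. \textbf{19} (1976), 261--281

\bibitem{Bo} J.M. Borwein: \emph{Direct theorems in semi-infinite convex programming.} Math. Program. \textbf{21} (1981), 301--318

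\bibitem{Cl} K.L. Clarkson: \emph{Las Vegas algorithms for linear and integer programming when the dimension is small.} J. ACM \textbf{42} (1995), 488--499

\bibitem{DLT} N. Duffield, C. Lund, M. Thorup: \emph{Priority sampling for estimation of arbitrary subset sums.} J. ACM \textbf{54} (2007), article 32

\bibitem{FS} Y. Freund, R.E. Schapire: \emph{Adaptive game playing using multiplicative weights.} Games Econ. Behav. \textbf{29} (1999), 79--103

\bibitem{HL} D. Haussler, P.M. Long: \emph{A generalization of Sauer's lemma.} J. Combin. Theory Ser. A \textbf{71} (1995), 219--240

\bibitem{HW} D. Haussler, E. Welzl: \emph{$\eps$-nets and simplex range queries.} Discrete Comput. Geom. \textbf{2} (1987), 127--151

\bibitem{Ho} B. von Hohenbalken: \emph{Simplicial decomposition in nonlinear programming algorithms.} Math. Program. \textbf{13} (1977), 49--68

\bibitem{Iv} G. Ivanov: \emph{On Banach spaces with the Helly approximation property.} arXiv:2603.22743 (2026)

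\bibitem{IK} G. Ivanov, V. Kadets: \emph{Optimality of no-dimensional bounds in Banach spaces.} arXiv:2607.04093 (2026)

\bibitem{KY} P. Klein, N.E. Young: \emph{On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms.} SIAM J. Comput. \textbf{44} (2015), 1154--1172

\bibitem{MPX} G.L. Miller, R. Peng, S.C. Xu: \emph{Parallel graph decompositions using random shifts.} Proc. SPAA (2013)

\bibitem{Mi} A. Mitsos: \emph{Global optimization of semi-infinite programs via restriction of the right-hand side.} Optimization \textbf{60} (2011), 1291--1308

\bibitem{OC} A. Oustry, M. Cerulli: \emph{Convex semi-infinite programming algorithms with inexact separation oracles.} Optim. Lett. \textbf{19} (2025), 437--462

\bibitem{RR} V. Reis, T. Rothvoss: \emph{Approximate Carath\'eodory bounds via discrepancy theory.} arXiv:2207.03614 (2022)

\bibitem{SP} J. Schmid, M. Poursanidis: \emph{Approximate solutions of convex semi-infinite optimization problems in finitely many iterations.} arXiv:2105.08417 (2021)

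\bibitem{ZWL} L. Zhang, S.-Y. Wu, M.A. L\'opez: \emph{A new exchange method for convex semi-infinite programming.} SIAM J. Optim. \textbf{20} (2010), 2959--2977

\bibitem{Zo} G. Zoutendijk: Methods of feasible directions. Elsevier (1960)

\end{thebibliography}
\end{document}
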